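# The topology of the feasible and strictly feasible sets of pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sets of feasible and strictly feasible points of a strictly feasible equilibrium problem in a reflexive Banach space. The bifunction is real-valued and pseudomonotone and satisfies standard convexity and semicontinuity conditions. The dual of the asymptotic cone of the constraint set is assumed to have nonempty interior. We prove that the strictly feasible set is path connected. It is an absolute retract if the asymptotic cone is solid, or under a closedness condition that holds for continuous variational inequalities. The feasible set is path connected if the bifunction is stably pseudomonotone with respect to that dual cone and locally Lipschitz in its second variable. Without stability it can be disconnected, even for a $C^1$ complementarity problem in the plane. For a monotone problem it need not be simply connected.

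*Keywords:* Equilibrium problem, strict feasibility, stable pseudomonotonicity, absolute retract, connectedness.

*2020 MSC:* 49J40, 90C33, 54C55.

## 1. Introduction

Let $X$ be a real reflexive Banach space, $K\subset X$ a nonempty closed convex set with asymptotic cone $P:=K_\infty$, and $f:K\times K\to\mathbb R$. The equilibrium problem [5] asks for $\bar x\in K$ with

$$f(\bar x,y)\ge 0,\quad\forall y\in K. \tag{1.1}$$

Its feasible set [12] and its strictly feasible set [19] are

$$\mathcal F_K:=\{x\in K: f(x,x+d)\ge0,\ \forall d\in P\},$$

$$\mathcal F_K^+:=\{x\in K: f(x,x+d)>0,\ \forall d\in P\setminus\{0\}\}.$$

Since Karamardian [20], the condition $\mathcal F_K^+\ne\emptyset$ has been used to prove solvability. Under suitable hypotheses it characterizes nonempty bounded solution sets of complementarity problems [17], variational inequalities [16] and monotone equilibrium problems [19]. Wangkeeree and Preechasilp [27] extended the last result to bifunctions that are stably pseudomonotone with respect to $K^*$, assuming $\operatorname{int}K^*\neq\emptyset$.

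These works ask whether $\mathcal F_K^+$ is empty. We ask what $\mathcal F_K^+$ and $\mathcal F_K$ look like when it is not, and whether stability affects the answer. Neither set is convex in general.

The closest results come from interior point theory. For a strictly feasible continuous monotone map $F$ on $\mathbb R^n$, the products $x_iF_i(x)$ parametrize the set $\{x>0: F(x)>0\}$; see [14, 21, 22]. Related parametrizations for monotone semidefinite and symmetric cone problems, and for linear conic programs, appear in [8, 24, 28]. All of these are finite-dimensional. We have not found the question treated for pseudomonotone maps, for bifunctions, or in infinite dimensions.

Suppose that $\mathcal F_K^+\neq\emptyset$, that $\operatorname{int}P^*\ne\emptyset$, and that $f$ satisfies conditions $(h_1)$–$(h_3)$ of Section 3. These cover all real-valued bifunctions considered in [27]. We prove the following.

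- The set $\mathcal F_K^+$ is path connected. It is an absolute retract if $P$ is solid or $f$ satisfies a closedness condition (Theorem 3.5). No stability is needed.
- The set $\mathcal F_K$ is path connected if $f$ is stably pseudomonotone with respect to $P^*$ and locally Lipschitz in its second variable. For continuous variational inequalities with this stability, it is also contractible in each weakly open neighborhood (Theorem 3.9).

The second result fails without stability: an open and closed part of $\mathcal F_K$ can then have the homotopy type of any closed subset of an orthant (Theorem 3.10). Even for the gradient of a convex function, $\mathcal F_K$ need not be simply connected (Example 3.11). Finally, among the sets $K$ that admit a strictly feasible variational inequality, the condition $\operatorname{int}P^*\ne\emptyset$ is necessary for both results (Theorem 3.8).

## 2. Preliminaries

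Topological terms refer to the norm topology unless stated otherwise, and $\rightharpoonup$ denotes weak convergence. Recall that $P=\{d: x+td\in K,\ \forall t>0\}$ for any $x\in K$. For $A\subset X$, put

$$A^*:=\{\eta\in X^*:\langle\eta,x\rangle\ge0,\ \forall x\in A\}.$$

A functional $\eta$ lies in $\operatorname{int}P^*$ if and only if $\langle\eta,\cdot\rangle\ge\delta\|\cdot\|$ on $P$ for some $\delta>0$. Every functional bounded below on $K$ belongs to $P^*$. Hence $\operatorname{int}P^*\neq\emptyset$ if $\operatorname{int}K^*\ne\emptyset$, and more generally if $K$ is well-positioned [1].

The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in K$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$, or equivalently if $f(x,y)>0$ implies $f(y,x)<0$. A pseudomonotone $f$ is *stably pseudomonotone* with respect to $U\subset X^*$ [15, 27] if

$$f(x,y)\ge\langle\eta,y-x\rangle\ \Longrightarrow\ f(y,x)\le\langle\eta,x-y\rangle,\quad\forall x,y\in K,\ \eta\in U. \tag{2.1}$$

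Monotone bifunctions satisfy (2.1) for every $U$. A map $F:K\to X^*$ is identified with the bifunction $\langle F(x),y-x\rangle$. In this case (1.1) is a variational inequality and $\mathcal F_K=F^{-1}(P^*)$.

**Example 2.1.** Let $K=\mathbb R^2_+$ and $F=\nabla\phi$, where

$$\phi(x)=(x_1+1)^2+\sqrt{1+(x_2-2-\sin x_1)^2}.$$

Then $\phi$ is convex and $\partial_1\phi>0$ on $K$. Thus $F$ is monotone, while $\mathcal F_K^+=\{x\in K: x_2>2+\sin x_1\}$ is not even star-shaped.

A nonempty metric space $T$ is an *absolute retract* if every continuous map into $T$ from a closed subset of a metric space extends continuously to the whole space. Such a space is contractible and locally contractible. We shall use the following known facts.

**Lemma 2.2.** *Let $A$ be a nonempty closed subset of a metric space $\Omega$.*

(i) ([11]) *Let $C\subset X$ be nonempty, convex and weakly compact, and let $G(y)\subset C$ be weakly closed for each $y\in C$. If $\operatorname{conv}\{y_1,\dots,y_n\}\subset\bigcup_iG(y_i)$ for all finite subsets of $C$, then $\bigcap_{y\in C}G(y)\ne\emptyset$.*

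(ii) ([26]) *$X$ has an equivalent strictly convex norm for which $z_n\rightharpoonup z$ and $\|z_n\|\to\|z\|$ imply $z_n\to z$.*

(iii) ([10]) *Every continuous $g:A\to X$ has a continuous extension $\Omega\to\operatorname{conv}g(A)$.*

(iv) ([23]) *If $\nu:\Omega\to\mathbb R$ is lower semicontinuous and $\nu|_A$ is continuous, there is a continuous $\sigma\le\nu$ on $\Omega$ with $\sigma=\nu$ on $A$.*

We also use Whitney's observation that every closed subset of $\mathbb R^m$ is the zero set of a bounded smooth function with bounded derivatives.

## 3. Main results

Throughout this section $f$ satisfies the following conditions.

$(h_1)$ For each $x\in K$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous.

$(h_2)$ $f$ is pseudomonotone.

$(h_3)$ If $f(x+t(y-x),x)\le0$ for all $t\in(0,1)$, then $f(x,y)\ge0$.

Condition $(h_3)$ is the upper sign property of [6]. It follows from condition $(f_2)$ of [27], namely $f(x+t(y-x),x)/t\to-f(x,y)$ as $t\downarrow0$. Given $(h_1)$, it also follows from upper semicontinuity of $f(\cdot,y)$ along segments.

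Some statements need one of two further conditions.

$(c_1)$ $P$ has nonempty interior in the closed linear span of $K-K$.

$(c_2)$ If $y_n\to y$ and $z_n\rightharpoonup z$ in $K$, and $f(y_n,z_n)\le0$ for all $n$, then $f(y,z)\le0$.

Condition $(c_1)$ holds whenever $K$ is a solid cone or a finite-dimensional cone. Condition $(c_2)$ holds for every continuous map $F:K\to X^*$.

For $C\subset K$, write $S(C):=\{z\in C: f(z,y)\ge0,\ \forall y\in C\}$. Call a nonempty set $Y\subset C$ a *test set* of $C$ if $(1-t)u+ty\in Y$ for all $u\in C$, $y\in Y$ and $t\in(0,1]$. The first lemma is essentially standard; compare [4, 6].

**Lemma 3.1.** *Let $C\subset K$ be nonempty, closed and convex, and let $z\in C$.*

(i) *If $f(y,z)\le0$ for all $y$ in a test set of $C$, then $z\in S(C)$.*

(ii) *$S(C)=\{u\in C:f(y,u)\le0,\ \forall y\in C\}$. This set is closed and convex, and it is nonempty if $C$ is bounded.*

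(iii) *Let $C\subset M\subset K$ with $M$ convex. If $z\in S(C)$ and $C$ is a neighborhood of $z$ in $M$, then $z\in S(M)$.*

*Proof.* (i) By $(h_3)$, $f(z,y)\ge0$ on the test set. For such a $y$ and any $u\in C$, convexity gives $0\le(1-t)f(z,u)+tf(z,y)$. Let $t\downarrow0$.

(ii) The equality follows from $(h_2)$ and (i). If $C$ is bounded, apply Lemma 2.2(i) to $G(y)=\{u\in C:f(y,u)\le0\}$. A point $u\in\operatorname{conv}\{y_i\}$ lying in no $G(y_i)$ would satisfy $f(u,y_i)<0$ for all $i$, and hence $f(u,u)<0$.

(iii) For $y\in M$ and small $t>0$, we have $0\le f(z,z+t(y-z))\le tf(z,y)$. □

From now on, except in Theorem 3.8, we assume $\operatorname{int}P^*\ne\emptyset$. We may also assume $P\ne\{0\}$, since otherwise $\mathcal F_K=\mathcal F_K^+=K$. Give $X$ the norm of Lemma 2.2(ii), choose $\xi\in X^*$ with $\langle\xi,d\rangle\ge2\|d\|$ on $P$, and put

$$\beta(z):=\sqrt{1+\|z\|^2}-\langle\xi,z\rangle .$$

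This function is Lipschitz and strictly convex, and

$$\beta(z+d)\le\beta(z)-\|d\|,\quad\forall d\in P, \tag{3.1}$$

$$z_n\rightharpoonup z\ \text{ and }\ \beta(z_n)\to\beta(z)\ \Longrightarrow\ z_n\to z. \tag{3.2}$$

A *strip* is a set $M=I+P$, where $I\subset K$ is a closed segment or a point. It is a closed convex subset of $K$, and $S(M)\subset\mathcal F_K$. Put

$$M^R:=\{z\in M:\langle\xi,z\rangle\le R\},\qquad M[s]:=\{z\in M:\beta(z)\le s\}.$$

By (3.1), $M[s]$ is nonempty. The sets $M^R$ and $\{z\in M:\beta(z)\ge s\}$ are bounded, uniformly when $I$ stays in a bounded set.

We call $M$ *regular* if $S(M)$ is nonempty and bounded. In that case we set $\mu(M):=\min_{S(M)}\beta$.

**Lemma 3.2.** *Let $M$ be a strip.*

(i) *If one of $S(M)$ and $S(M^R)$ is nonempty and contained in $\{\xi<R\}$, then the two sets are equal.*

(ii) *If $x\in M$ and $\{z\in M:f(z,x)\ge0\}$ is bounded, then $M$ is regular.*

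(iii) *If $w\in\mathcal F_K^+$ and $c\in\mathbb R$, then $\{z\in M:f(w,z)\le c\}$ is bounded.*

(iv) *If $M$ meets $\operatorname{conv}\mathcal F_K^+$, then $M$ is regular.*

*Proof.* (i) By Lemma 3.1, the two sets are closed and convex and have the same intersection with $\{\xi<R\}$. Suppose that one of them has a point outside this half-space, and join that point to a common point. By closedness, the point where the segment reaches $\{\xi=R\}$ belongs to both sets. This is a contradiction.

(ii) Choose $R$ so that the given set, which contains $x$, lies in $\{\xi<R\}$. Then $S(M^R)$ is nonempty and contained in the given set, so (i) applies.

(iii) Otherwise there are $z_n=q_n+p_n$ with $q_n\in I$, $p_n\in P$, $f(w,z_n)\le c$ and $\tau_n:=\langle\xi,p_n\rangle\to\infty$. Along a subsequence, $p_n/\tau_n\rightharpoonup d\in P$ with $\langle\xi,d\rangle=1$. Then

$$f(w,w+d)\le\liminf_n f\big(w,w+(z_n-w)/\tau_n\big)\le\lim_n c/\tau_n=0,$$

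which contradicts $w\in\mathcal F_K^+$.

(iv) Let $x\in M$ be a convex combination of $w_1,\dots,w_k\in\mathcal F_K^+$. By (iii), every $z\in M$ outside some bounded set satisfies $f(w_i,z)>0$ for all $i$. Then $f(z,w_i)<0$ for all $i$, so $f(z,x)<0$. Apply (ii). □

The next lemma produces strictly feasible points without perturbing $f$.

**Lemma 3.3.** *Let $M$ be a regular strip and $s\le\mu(M)$. Then $S(M[s])$ consists of one point $z(M,s)$, and $\beta(z(M,s))=s$. This point lies in $S(M)$ if $s=\mu(M)$, and in $\mathcal F_K^+$ if $s<\mu(M)$.*

*Proof.* A point of $S(M[s])$ with $\beta<s$ would lie in $S(M)$ by Lemma 3.1(iii), which is impossible. So $\beta=s$ on the convex set $S(M[s])$. By strict convexity, this set has at most one point. If $s=\mu(M)$, the minimizer of $\beta$ on $S(M)$ is such a point.

Let $s<\mu(M)$. Choose $R$ so that $M[s]\cap M^R\ne\emptyset$ and

$$\{z\in M:\beta(z)\ge s\}\subset\{\xi<R\}.$$

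Then $S(M^R)=S(M)$ by Lemma 3.2(i). Take $z\in S(M[s]\cap M^R)$. If $\beta(z)<s$, then $z\in S(M^R)=S(M)$, which is again impossible. Hence $\beta(z)=s$ and $\langle\xi,z\rangle<R$, so $z\in S(M[s])$.

Since $z\notin S(M)$, some $y\in M$ has $f(z,y)<0$. Let $d\in P\setminus\{0\}$. By (3.1), $(1-t)(z+d)+ty\in M[s]$ for small $t>0$. Therefore

$$0\le(1-t)f(z,z+d)+tf(z,y),$$

which forces $f(z,z+d)>0$. □

We next let the strip move. The argument adapts Mosco's stability method [25].

**Lemma 3.4.** *Let $M_n$ and $M$ be regular strips of one of the following two types.*

(I) *$M_n=[a,a+r_nv]+P$ and $M=[a,a+rv]+P$, where $[a,a+v]\subset K$ and $r_n\to r$ in $[0,1]$.*

(II) *$M_n=x_n+P$ and $M=x+P$, where $x_n\to x$ in $K$, and $(c_1)$ or $(c_2)$ holds.*

*Then $\liminf_n\mu(M_n)\ge\mu(M)$. If moreover $s_n\le\mu(M_n)$ and $s_n\to s\le\mu(M)$, then $z(M_n,s_n)\to z(M,s)$.*

*Proof.* Let $\gamma$ be $\xi$ or $\beta$, and let $t_n\to t>\inf_M\gamma$. Put $C_n=M_n\cap\{\gamma\le t_n\}$ and $C=M\cap\{\gamma\le t\}$. We claim that

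$$z_n\in S(C_n),\ z_n\rightharpoonup z\ \Longrightarrow\ z\in S(C). \tag{3.3}$$

We have $z\in C$, because $\operatorname{dist}(z_n,M)\to0$ and $\gamma$ is weakly lower semicontinuous. Define a test set $M'$ of $M$ as follows.

- In case (I), let $M'=\{a+qv+p:0\le q<r,\ p\in P\}$ if $r>0$, and $M'=M$ if $r=0$.
- In case (II) with $(c_1)$, let $M'$ be $x$ plus the interior of $P$ described in $(c_1)$.
- In case (II) with $(c_2)$, let $M'=M$.

Since $M'$ is dense in $M$, the set $Y=M'\cap\{\gamma<t\}$ is a test set of $C$. Let $y\in Y$. In the first two cases $y\in C_n$ for large $n$, so $f(y,z_n)\le0$ and hence $f(y,z)\le0$. In the third case $y+x_n-x\in C_n$ for large $n$, and $(c_2)$ gives the same conclusion. Lemma 3.1(i) proves (3.3).

Choose $R$ with $S(M)\subset\{\xi<R\}$, so that $S(M^R)=S(M)$. The sets $M_n^R$ are uniformly bounded, and they are nonempty for large $n$. By (3.3), every weak cluster point of a sequence $z_n\in S(M_n^R)$ lies in $S(M)$. Hence, for large $n$, $S(M_n^R)\subset\{\xi<R\}$ and therefore $S(M_n)=S(M_n^R)$. Taking for $z_n$ the minimizer of $\beta$ on $S(M_n)$ gives the first assertion.

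The points $z(M_n,s_n)$ are bounded, since $\beta$ takes the value $s_n$ there. By (3.3), they converge weakly to $z(M,s)$. By (3.2), they converge in norm. □

**Theorem 3.5.** *Suppose that $(h_1)$–$(h_3)$ hold, $\operatorname{int}P^*\neq\emptyset$ and $\mathcal F_K^+\ne\emptyset$. Then:*

(i) *$\mathcal F_K^+$ is path connected;*

(ii) *if $(c_1)$ or $(c_2)$ holds, $\mathcal F_K^+$ is an absolute retract.*

*Proof.* For $w\in\mathcal F_K^+$, Lemma 3.1(ii) gives $S(w+P)=\{w\}$. Thus

$$\mu(w+P)=\beta(w),\qquad z(w+P,\beta(w))=w. \tag{3.4}$$

(i) Let $w_0,w_1\in\mathcal F_K^+$, and put $M_r=[w_0,w_0+r(w_1-w_0)]+P$ for $r\in[0,1]$. These strips are regular by Lemma 3.2(iv). The function $r\mapsto\mu(M_r)$ is lower semicontinuous, hence bounded below. Let $s<\inf_r\mu(M_r)$.

First follow $z(M_0,\sigma)$ as $\sigma$ decreases from $\beta(w_0)$ to $s$. Then follow $z(M_r,s)$ as $r$ increases from $0$ to $1$. By (3.4) and Lemmas 3.3 and 3.4, this is a path in $\mathcal F_K^+$ from $w_0$ to $z([w_0,w_1]+P,s)$. For sufficiently negative $s$, the same construction joins $w_1$ to the same point.

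(ii) Let $A$ be a nonempty closed subset of a metric space $\Omega$, and let $g:A\to\mathcal F_K^+$ be continuous. Extend $g$ to a continuous map $\Phi:\Omega\to\operatorname{conv}\mathcal F_K^+$. Each strip $\Phi(\omega)+P$ is regular. The function $\nu(\omega):=\mu(\Phi(\omega)+P)$ is lower semicontinuous by Lemma 3.4, and it equals $\beta\circ g$ on $A$ by (3.4).

Take $\sigma$ as in Lemma 2.2(iv), and define

$$\tilde g(\omega):=z\big(\Phi(\omega)+P,\ \sigma(\omega)-\operatorname{dist}(\omega,A)\big).$$

This map is continuous by Lemma 3.4, and it equals $g$ on $A$ by (3.4). Outside $A$ the second argument is strictly less than $\nu(\omega)$, so $\tilde g(\omega)\in\mathcal F_K^+$ by Lemma 3.3. □

**Corollary 3.6.** *Let $F:K\to X^*$ be continuous, pseudomonotone and strictly feasible. If $\operatorname{int}P^*\ne\emptyset$ and $K$ is not locally compact, then $\mathcal F_K^+$ is homeomorphic to $K$ and to an infinite-dimensional Hilbert space.*

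*Proof.* The base $\{d\in P:\langle\xi,d\rangle=1\}$ of $P$ is weakly compact. Hence $\mathcal F_K^+=F^{-1}(\operatorname{int}P^*)$, which is open in $K$. It is contractible by Theorem 3.5.

A closed convex subset of a Banach space that is not locally compact is homeomorphic to an infinite-dimensional Hilbert space [2]. Connected metrizable manifolds modeled on such a Hilbert space are homeomorphic whenever they are homotopy equivalent [18]. The conclusion follows. □

The additional condition in Theorem 3.5(ii) cannot be omitted, even under the hypotheses of [27].

**Example 3.7.** Let $D$ be the closed unit disc in $\mathbb R^2$ and $K=D\times[1,\infty)$. There is a monotone $f$ satisfying all the hypotheses of [27, Theorem 3.2] for which $\mathcal F_K^+$ is not locally connected.

*Proof.* Let $y_0=(1,0)$. For $n\ge1$, let $y_n$ be the point of the unit circle at angle $4^{-n}$. Let $\lambda_n$ be the affine function that equals $1$ at $y_n$ and vanishes at the points of the circle at angles $(1\pm\frac12)4^{-n}$. The caps $D\cap\{\lambda_n\ge0\}$ are pairwise disjoint and converge to $y_0$. Each segment in $D$ meets only finitely many of them. Put

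$$\phi(y,t)=\frac t2+\sum_{n\ge1}\max\{0,\ 2\lambda_n(y)+1-t,\ 8\lambda_n(y)-5\},$$

and let $f(x,x')$ be the directional derivative $\phi'(x;x'-x)$.

The function $\phi$ is convex and is piecewise affine on each segment of $K$. So $f$ is monotone and satisfies $(f_2)$ of [27]. The function $f((y,t),\cdot)$ is affine if $y=y_0$, and polyhedral convex otherwise. Also $\operatorname{int}K^*\neq\emptyset$.

The points $(y_n,1)$, $n\ge0$, are strictly feasible. No point with $\lambda_n(y)=\frac12$ and $t<2$ is feasible. Thus every connected subset of $\mathcal F_K^+$ containing $(y_0,1)$ and $(y_n,1)$, $n\ge1$, reaches height $2$, although $y_n\to y_0$. □

A strictly feasible variational inequality exists on $K$ exactly when some functional is positive on $P\setminus\{0\}$. For such $K$, the condition $\operatorname{int}P^*\ne\emptyset$ is necessary. The next theorem applies, for instance, to the positive cones of $\ell^p$ and $L^p[0,1]$, $1<p<\infty$.

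**Theorem 3.8.** *Suppose that some $\zeta\in X^*$ is positive on $P\setminus\{0\}$ and that $\operatorname{int}P^*=\emptyset$. Then there is a convex $C^1$ function $\phi$ on $X$ such that, for $F=\nabla\phi$, both $\mathcal F_K^+$ and $\mathcal F_K$ are nonempty and disconnected.*

*Proof.* Since $\zeta\notin\operatorname{int}P^*$, there are unit vectors $e_n\in P$ with $\langle\zeta,e_n\rangle\le4^{-n}$. Their weak cluster points lie in $P\cap\ker\zeta=\{0\}$, so $e_n\rightharpoonup0$. A normalized weakly null sequence has a basic subsequence [3]. We may therefore assume that $(e_n)$ has a bounded sequence of biorthogonal functionals $e_n^*\in X^*$.

Choose $x_\pm\in K$ and a constant $c$ so that $\ell(x):=\langle\zeta,x\rangle-c$ satisfies $\ell(x_\pm)=\pm1$. Let $\rho(t)=\delta\log(1+e^{-t})$, with $\delta>0$ so small that $\rho(\langle e_n^*,x_\pm\rangle)<1$ for all $n$. For $a\in\mathbb R$ and $r>0$, put

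$$H(a,r):=\min_{r'\ge r}\tfrac12\big(a^2/r'+r'\big).$$

This function is convex, nondecreasing in $r$, and of class $C^1$, with

$$H_a=\frac{a}{\max\{r,|a|\}},\qquad H_r=\tfrac12\big(1-a^2/r^2\big)_+ .$$

Consequently

$$\phi(x):=2\ell(x)+\sum_{n\ge1}2^{-n}H\big(\ell(x),\rho(\langle e_n^*,x\rangle)\big)$$

is convex and $C^1$; the differentiated series converges uniformly.

We have $F(x_+)=3\zeta$ and $F(x_-)=\zeta$, so $x_\pm\in\mathcal F_K^+$. If $\ell(x)=0$, then

$$\langle F(x),e_n\rangle=2\langle\zeta,e_n\rangle+2^{-n-1}\rho'(\langle e_n^*,x\rangle).$$

The numbers $\rho'(\langle e_n^*,x\rangle)$ are negative and bounded away from $0$, so this expression is negative for large $n$. Thus $\mathcal F_K$ misses the hyperplane $\{\ell=0\}$, which separates $x_-$ from $x_+$. □

We turn to the feasible set, where stability is needed.

**Theorem 3.9.** *Suppose that $(h_1)$–$(h_3)$ hold, $\operatorname{int}P^*\ne\emptyset$, $\mathcal F_K^+\neq\emptyset$, and $f$ is stably pseudomonotone with respect to $P^*$.*

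(i) *If, for each $x\in\mathcal F_K$, the function $f(x,\cdot)$ is Lipschitz on a neighborhood of $x$ in $K$, then $\mathcal F_K$ is path connected.*

(ii) *If $f$ is given by a continuous map $F:K\to X^*$, then $\mathcal F_K$ is contractible in every weakly open set containing it.*

*Proof.* By (2.1),

$$f(u,z)\le-f(z,u)\quad\text{whenever } f(z,u)=\langle\eta,u-z\rangle\text{ for some }\eta\in P^*. \tag{3.5}$$

If $z\in\mathcal F_K$ and $f(z,u)<0$, then $u-z\notin P$. Separation and rescaling then provide such an $\eta$. Together with $(h_2)$, this gives

$$f(u,z)\le\max\{0,-f(z,u)\},\quad\forall z\in\mathcal F_K,\ u\in K. \tag{3.6}$$

Fix $w\in\mathcal F_K^+$.

(i) Let $x\in\mathcal F_K$. By Theorem 3.5(i), it suffices to join $x$ to $\mathcal F_K^+$ within $\mathcal F_K$. Put

$$v=w-x,\qquad x_r=x+rv,\qquad M_r=[x,x_r]+P,\qquad S_0=S(M_0).$$

The set $S_0$ is convex and $x\in S_0\subset\mathcal F_K$. If $S_0$ is bounded, follow the segment from $x$ to $z(M_0,\mu(M_0))$, and then the path $z(M_0,s)$ with $s$ decreasing. So assume that $S_0$ is unbounded.

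*Step 1: an auxiliary function.* For $z\in M_0$, define

$$\psi(z):=\inf\{\kappa\ge0: f(x+qv+p,z)\le\kappa q,\ \forall q\in[0,1],\ p\in P\}.$$

The infimum is attained when finite, and $\psi$ is convex and lower semicontinuous. Taking $q=1$ and $p=0$ gives $\psi\ge f(w,\cdot)$, so $\psi$ has bounded sublevel sets by Lemma 3.2(iii). Taking $q=0$ shows that $\psi(z)<\infty$ implies $z\in S_0$.

Conversely, let $z\in S_0$, and let $L$ be a Lipschitz constant of $f(z,\cdot)$ near $z$. For $u=x+qv+p$ and small $t>0$,

$$tf(z,u)\ge f(z,z+t(u-z))\ge f(z,z+t(x+p-z))-Ltq\|v\|\ge-Ltq\|v\|.$$

By (3.6), $\psi(z)\le L\|v\|$. Thus $\psi$ is finite exactly on $S_0$.

*Step 2: a curve of strictly feasible points.* The set

$$E:=\{z\in M_1: f(w,z)\le\psi(x)\ \text{ or }\ \langle\xi,z-w\rangle\le0\}$$

is bounded. If $z\in M_1\setminus E$, then (3.5), with $\eta$ a positive multiple of $\xi$, gives $f(z,w)\le-f(w,z)$. Hence, for $r\in(0,1]$ and $z\in M_r\setminus E$,

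$$f(z,x_r)\le(1-r)f(z,x)+rf(z,w)\le r\big(\psi(x)-f(w,z)\big)<0 .$$

So $M_r$ is regular and $S(M_r)\subset E$. Fix $s<\inf_E\beta$. Then $z_r:=z(M_r,s)$, $r\in(0,1]$, is a bounded continuous curve in $\mathcal F_K^+$.

*Step 3: the candidate limit.* Since $S_0$ is unbounded, it contains points with $\beta<s$. The function $\psi$ attains its minimum on $C:=\{z\in S_0:\beta(z)\le s\}$. The set $C$ misses $E$, so $\psi>\psi(x)$ on $C$. A minimizer cannot have $\beta<s$, since moving it slightly toward $x$ would lower $\psi$. By strict convexity of $\beta$, the minimizer $z_0$ is therefore unique, and $\beta(z_0)=s$.

*Step 4: convergence.* Let $\bar z$ be the weak limit of $z_r$ along a sequence $r\downarrow0$. Then $\bar z\in M_0$ and $\beta(\bar z)\le s$.

Take $y\in S_0$ with $\beta(y)<s$, a point $u=x+qv+p$ with $q\in[0,1]$ and $p\in P$, and $\varepsilon>0$. Put $\alpha=r/(q+\varepsilon)$. For small $r$, the point $(1-\alpha)y+\alpha u$ belongs to $M_r[s]$. Also $f(z_r,y)\le r\psi(y)$ by the definition of $\psi$. Therefore

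$$0\le(1-\alpha)f(z_r,y)+\alpha f(z_r,u)\le r\psi(y)+\alpha f(z_r,u).$$

By (3.6), $f(u,z_r)\le(q+\varepsilon)\psi(y)$. Letting $r\downarrow0$ and then $\varepsilon\downarrow0$, we obtain $\psi(\bar z)\le\psi(y)$. In particular, $\bar z\in C$.

Now replace $y$ by $(1-t)z_0+ty$, use the convexity of $\psi$, and let $t\downarrow0$. This gives $\psi(\bar z)\le\psi(z_0)$, so $\bar z=z_0$. By (3.2), $z_r\to z_0$ in norm. The segment $[x,z_0]\subset S_0$, followed by the curve $(z_r)$, is the required path.

(ii) Taking $\eta=F(z)$ in (3.5) gives $f(u,z)\le-f(z,u)$ for all $z\in\mathcal F_K$ and $u\in K$. For $(x,r)\in\Omega:=\mathcal F_K\times[0,1]$, put $x_r=(1-r)x+rw$, $\kappa(x)=\|F(x)\|\,\|w-x\|$ and

$$\Gamma(x,r):=\{z\in S(x_r+P): f(w,z)\le\kappa(x)\}\subset\mathcal F_K.$$

Then $x\in\Gamma(x,0)$ and $\Gamma(x,1)=\{w\}$. For $z\in x_r+P$ we have $f(z,x)\le-f(x,z)\le r\kappa(x)$, and hence

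$$f(z,x_r)\le r\big(\kappa(x)-f(w,z)\big).$$

By Lemma 3.2(ii) and (iii), $\Gamma(x,r)=S(x_r+P)\ne\emptyset$ for $r>0$.

The values of $\Gamma$ are closed and convex. The map $\Gamma$ is locally bounded, because $F(w)\in\operatorname{int}P^*$. Testing with the points $x_r+p$, $p\in P$, and using $(c_2)$ shows that its graph is sequentially closed for the norm topology on $\Omega$ and the weak topology on $X$. So $\Gamma$ is norm-to-weak upper semicontinuous with weakly compact values.

We finish with Cellina's approximation argument [7]. Let $U\supset\mathcal F_K$ be weakly open. For each $\omega\in\Omega$, choose a convex weakly open set $V_\omega$ with $\Gamma(\omega)\subset V_\omega\subset U$, and an open neighborhood $N_\omega$ of $\omega$ with $\Gamma(N_\omega)\subset V_\omega$. Take an open star refinement $(O_i)$ of $(N_\omega)$, a locally finite partition of unity $(\alpha_i)$ subordinate to it, and points $z_i\in\Gamma(O_i)$.

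The map $g=\sum_i\alpha_iz_i$ is continuous. For each $\omega$, the point $g(\omega)$ and the set $\Gamma(\omega)$ lie in a common $V_{\omega'}$. Thus $g$ is a homotopy in $U$, and the segments $[x,g(x,0)]$ and $[g(x,1),w]$ lie in $U$. Concatenating these three homotopies contracts $\mathcal F_K$ to $w$ in $U$. □

In finite dimensions, Theorem 3.9(ii) implies that $\mathcal F_K$ has the Čech cohomology of a point. Without stability, the homotopy type of a part of $\mathcal F_K$ can be prescribed.

**Theorem 3.10.** *Let $m\ge0$, let $Z\subset\mathbb R^m_+$ be nonempty and closed, and let $K=\mathbb R^{m+2}_+$. There is a strictly feasible pseudomonotone $C^1$ map $F$ on $K$ such that $\mathcal F_K$ is the union of two disjoint nonempty closed sets, one of which is homeomorphic to $Z\times\mathbb R^2_+$.*

*Proof.* Write $x=(a,t,y)$ with $y\in\mathbb R^m_+$. Let $h$ be a bounded smooth function with bounded derivatives and zero set $Z$, and put

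$$Q(x)=a-1+N\sum_j(y_j^2+y_j)+h(y)^2e^{-t}.$$

Let dots denote derivatives along a segment in $K$. The second derivative of the last term is

$$e^{-t}\big[(h\dot t-2\dot h)^2-2\dot h^2+2h\ddot h\big]\ge-c|\dot y|^2 \tag{3.7}$$

for some constant $c$. So, for large $N$, $Q$ is convex on $K$ and $\partial Q/\partial y_j>0$ for all $j$.

The $C^1$ function $k(u,t):=u_+^2(u_+t-1)$ satisfies

$$k_t+kk_u=u_+^3\,(3u^2t^2-5ut+3)\ge0 .$$

Define $F(x):=\nabla Q(x)+(0,\,k(-Q(x),t),\,0)$. We verify pseudomonotonicity in the manner of [9]. Along a segment, the function $g:=\langle F,\dot x\rangle=\dot Q+k\dot t$ satisfies

$$\dot g=\ddot Q-k_u\dot t\,g+(k_t+kk_u)\dot t^{\,2}\ge-k_u\dot t\,g .$$

By Gronwall's inequality, $g(0)\ge0$ implies $g(1)\ge0$. Hence $F$ is pseudomonotone.

All components of $F$ except the second are positive. So $x$ is feasible exactly when $k(-Q(x),t)\ge h(y)^2e^{-t}$. This forces either $Q(x)\ge0$ or $-tQ(x)\ge1$, and these two conditions define disjoint closed sets. The feasible points of the first kind form the set

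$$\Big\{(a,t,y): y\in Z,\ t\ge0,\ a\ge\big(1-N\textstyle\sum_j(y_j^2+y_j)\big)_+\Big\},$$

which is homeomorphic to $Z\times\mathbb R_+^2$. For large $t$, the point $(0,t,0)$ is of the second kind and is strictly feasible. □

For $m=0$ the map is $F(a,t)=(1,u^2(ut-1))$ with $u=(1-a)_+$. Its feasible set in $\mathbb R^2_+$ is $\{a\ge1\}\cup\{(1-a)t\ge1\}$.

Our last example shows that "path connected" in Theorem 3.9 cannot be improved to "simply connected".

**Example 3.11.** There is a convex $C^1$ function $\phi$ on $K=\mathbb R^4_+$ such that $F=\nabla\phi$ is strictly feasible and $\mathcal F_K$ is not simply connected.

*Proof.* Write $z=(x,y)$ with $x,y\in\mathbb R^2_+$, and let $y^0=(1,1)$. Let $Z_\pm$ be the Hawaiian earring formed by the circles with centers $y^0\pm(\frac1{2n},0)$ and radii $\frac1{2n}$, $n\ge1$.

Choose bounded smooth functions $h,a_+,a_-$ of $y$, with bounded derivatives, such that $h$ has zero set $Z_+\cup Z_-$ and $a_\pm\neq0$ exactly where $\pm(y_1-1)>0$. Put $\ell_+=x_1-2x_2$, $\ell_-=2x_1-x_2$ and

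$$\phi=a_+^2\ell_+^2+a_-^2\ell_-^2+h^2e^{-x_1-x_2}+N\Big[\sum_{j=1}^2(y_j^2+y_j)+(|z|^2-16)_+^2\Big].$$

Along a segment, the second derivative of $a^2\ell^2$ is

$$2(a\dot\ell+2\dot a\ell)^2+(2a\ddot a-6\dot a^2)\ell^2.$$

Together with (3.7), this bounds the second derivative of the first three terms from below by $-c(1+|z|^2)|\dot y|^2$. The second derivative of the bracket is at least $(2+4(|z|^2-16)_+)|\dot y|^2$ almost everywhere. So $\phi$ is convex for large $N$. Increasing $N$, we also have $\nabla_y\phi>0$ for $|z|\le4$, and $\nabla\phi(3,3,3,3)>0$.

Let $|z|\le4$. If $y_1\ge1$, then

$$\nabla_x\phi=2a_+^2\ell_+\,(1,-2)-h^2e^{-x_1-x_2}(1,1).$$

Pairing with $(2,1)$ shows that this vector is nonnegative exactly when $h=0$ and $a_+\ell_+=0$. The case $y_1\le1$ is symmetric. Hence, within the ball $|z|\le4$, the feasible set is

$$\{y=y^0\}\ \cup\ \{y\in Z_+,\ \ell_+=0\}\ \cup\ \{y\in Z_-,\ \ell_-=0\}. \tag{3.8}$$

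Let $G\subset\mathbb R^2\times\mathbb R$ be the union of the two cones with bases $(Z_\pm-y^0)\times\{0\}$ and vertices $(0,\pm1)$. This is Griffiths' space [13]. A loop in the union of its bases that runs alternately around the circles of the two earrings is not null-homotopic in $G$.

Put $u=\max\{-1,\min\{1,x_1-x_2\}\}$, and define $\pi$ on $\mathcal F_K$ by

$$\pi(z)=\begin{cases}\big((1-|u|)(y-y^0),\,u\big),&|z|\le4,\\ (0,u),&|z|\ge4.\end{cases}$$

By (3.8), $\pi$ takes values in $G$. If $z$ is feasible, $|z|=4$ and $y\ne y^0$, then $|y|\le\frac52$ and $x$ equals $(2\tau,\tau)$ or $(\tau,2\tau)$ with $\tau>1$. So $|u|=1$ there, and $\pi$ is continuous.

The map $\pi$ sends $\{0\}\times(Z_+\cup Z_-)\subset\mathcal F_K$ homeomorphically onto the union of the bases. Griffiths' loop therefore lifts to a loop that is not null-homotopic in $\mathcal F_K$. □

**Remark 3.12.** Strict feasibility cannot be omitted from Theorem 3.9. The monotone map $\nabla Q$ in the proof of Theorem 3.10 has feasible set $\mathbb R^2_+\times Z$.

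Nor can the Lipschitz condition be omitted from Theorem 3.9(i). On $K=[0,1]\times\mathbb R_+$, let

$$L(a,t)=-\sqrt a\,e^{-t}-at,\qquad f((a,t),(a',t'))=L(a',t)-L(a,t').$$

This bifunction is continuous, monotone and strictly feasible, and it satisfies $(h_1)$–$(h_3)$. Its feasible set $\{a=0\}\cup\{\sqrt a\ge e^{-t}\}$ is disconnected.

**Remark 3.13.** Theorem 3.9 assumes stability with respect to $P^*$. This holds for every monotone $f$. It coincides with the stability hypothesis of [27] whenever $K\subset P$, in particular when $K$ is a cone. For other sets, $K^*$ is smaller than $P^*$, and we have not determined whether stability with respect to $K^*$ suffices.
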